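\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bft}{\mathbf{f}}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}

\begin{document}

\title{Structured Prediction Cascades:\\ A Short Proof of the Generalization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A structured prediction cascade must prune many outputs without pruning the
correct one. Weiss, Sapp and Taskar proved that both its accuracy and its
efficiency generalize from a training sample. We give a short proof of their
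theorem from first principles. We show that the centered loss of one example
can be replaced by a linear term, namely the rescaled score of one random
clique assignment with a random sign. Making this replacement one example at a
time produces a supermartingale, whose tail bound is the theorem. The proof
needs no ghost sample, Rademacher or Gaussian complexity, Slepian's lemma or
Khintchine's inequality. It also gives explicit constants, removes a factor of
the square root of the number of cliques, and covers ensembles.
\end{abstract}

\section{Introduction}

Pruning exchanges a risk of error for a saving in computation. In the
structured prediction cascades of \citet{wst12}, each level discards the clique
assignments whose max-marginals do not exceed a threshold. Two losses describe
the exchange: the {\em filtering loss} records whether the correct output is at
risk, and the {\em efficiency loss} records how much of the state space
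survives. The main theorem of that paper (Theorem~1 there) bounds the
expectation of each loss by an empirical margin loss plus
\begin{equation}
\label{eq:original}
\frac{c_0\,mB\sqrt{|\cC|}}{\gamma\sqrt n}+\sqrt{\frac{8\ln(2/\delta)}{n}},
\end{equation}
with probability $1-\delta$, uniformly over parameter vectors of norm at most
$B$. Here $n$ is the sample size, $\gamma$ the margin, $|\cC|$ the number of
cliques, $m$ the number of clique assignments, and $c_0$ an unspecified
constant.

However, the losses depend nonlinearly on $m$ scores at once, and the
established ways of handling this take several stages. One (1) concentrates the
largest deviation around its mean, (2) symmetrizes with a ghost sample, and (3)
strips off the loss with a vector comparison theorem, which rests in turn on
Slepian's lemma or Khintchine's inequality. To apply that theorem, one also (4)
computes a Euclidean Lipschitz constant.

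In this paper, we replace these stages by two short lemmas and one induction
over the sample. The starting point is that a margin moves by at most the
{\em sum} of the absolute changes in the clique scores. A sum is already an
expectation over a random index, so no further inequality is needed to turn it
into one. Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:spc}, we prove this sensitivity bound by a
monotonicity argument that treats both losses together.
\item In Section~\ref{sec:theory}, we state the resulting generalization bounds
for single models and ensembles. They imply both generalization theorems of
\citet{wst12}, under the same hypotheses, with $c_0=2$.
\item In Appendix~\ref{sec:proofs}, we complete the proofs. The only outside
facts used are the inequalities of Cauchy--Schwarz and Markov, and elementary
convexity.
\end{itemize}

\section{Related Work}

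\paragraph{Bounds for Cascades.}
Cascades and their analysis were introduced by \citet{wt10}. The proof in
\citet{wst12} establishes a Euclidean Lipschitz constant
$\sqrt{2|\cC|}/\gamma$ through four lemmas. It then invokes four results of
\citet{bm02}: the Rademacher risk bound, the comparison of Rademacher and
Gaussian complexities, a vector comparison theorem based on Slepian's lemma,
and the complexity bound for linear classes. We use none of these statements.

\paragraph{Vector Contraction.}
The closest work to ours is that of \citet{maurer16} and, independently,
\citet{ckmy16}, who extend the scalar contraction inequality
\citep{lt91,mz03} to vector-valued classes. The simplest earlier route to
\eqref{eq:original} that we know substitutes their inequality for the Gaussian
steps above, which also improves the first term to
$4B\sqrt{m|\cC|}/(\gamma\sqrt n)$. This route still needs the inequality of
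\citet{mcd89}, symmetrization, a separate induction for contraction,
Khintchine's inequality and the Euclidean Lipschitz bound.

Our Lemma~\ref{lem:replace} borrows two ideas from this line of work. Removing
an absolute value by exchanging two maximizers is the method of \citet{mz03},
and dominating increments by the mean absolute value of a random linear form is
how \citet{maurer16} extends it. We depart from them in three ways. Our linear
form is one random coordinate, which eliminates Khintchine's inequality. We
apply the exchange directly to the centered loss, which eliminates the
symmetrization stage. The comparison then runs along the actual sample, so the
same induction also gives concentration.

\paragraph{Other Lipschitz Conditions.}
\citet{vdg12} treats losses that are Lipschitz in the $\ell_1$ norm of several
linear scores, as ours are, by generic chaining. \citet{zv19} adapts Maurer's
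proof to $\ell_p$ with $1<p<2$ using stable variables, and \citet{fr19} treat
$\ell_\infty$. For structured prediction, \citet{mllk21} use covering numbers
to make the dependence on the number of labels logarithmic. Their bounds carry
logarithmic factors in $n$, which \eqref{eq:original} does not allow.

\paragraph{Potentials and Martingales.}
Exchanging summands one at a time is Lindeberg's classical device. Potentials
that combine the observed past with a randomly signed future appear as
relaxations and random playouts in the online learning work of \citet{rss12},
and our potential has this form. The exponential moment calculation that ends
our proof is that of \citet{hoeffding63} and \citet{azuma67}; we write it out
in full.

\section{Structured Prediction Cascades}
\label{sec:spc}

We work in the setting of \citet{wst12}. An example is a pair
$z=(x,y)\in\cX\times\cY$, where $\cY$ is a finite product of finite sets. The
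sample $Z_1,\dots,Z_n$ consists of independent copies of $Z=(X,Y)$, and $\hE$
denotes the average over it. Each clique $c\in\cC$ is a set of output
coordinates, with assignments $y_c\in\cY_c$ and measurable features
$\bft_c(x,y_c)\in\R^d$. We number the $m=\sum_c|\cY_c|$ pairs $j=(c,y_c)$ from
$1$ to $m$ and write $\bft_j(x)=\bft_c(x,y_c)$. For $\theta\in\R^d$ and
$\alpha\in[0,1]$, the score, max-marginals and threshold are
\begin{gather*}
\theta(x,y)=\sum_{c\in\cC}\theta^\top\bft_c(x,y_c),\qquad
\theta^\star_j(x)=\max_{y':\,y'_c=y_c}\theta(x,y'),\\
\tau(x;\theta)=\alpha\max_{y'}\theta(x,y')
+\frac{1-\alpha}{m}\sum_{j=1}^m\theta^\star_j(x).
\end{gather*}
Assignment $j$ is pruned when $\theta^\star_j(x)\le\tau(x;\theta)$. Since
$\alpha$ is fixed throughout, we omit it from the notation.

\begin{defn}[Filtering and efficiency losses]
\[
\cL_f(\theta,z)=\ind{\theta(x,y)\le\tau(x;\theta)},\qquad
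\cL_e(\theta,z)=\frac1m\sum_{j=1}^m\ind{\theta^\star_j(x)>\tau(x;\theta)}.
\]
\end{defn}

Fix $x$. By a {\em pooled score} we mean a convex combination of functions
$\theta\mapsto\max_{y'\in A}\theta(x,y')$, where the sets $A\subseteq\cY$ are
nonempty. Scores, max-marginals and the threshold are all pooled scores. The
next lemma is all that we need to know about them.

\begin{lem}[Margin Sensitivity]
\label{lem:margin}
If $M$ is the difference of two pooled scores, then for all $a,b\in\R^d$,
\[
|M(a)-M(b)|\le\sum_{j=1}^m\big|(a-b)^\top\bft_j(x)\big|.
\]
\end{lem}
\begin{proof}
Let $s_+$ and $s_-$ be the sums of the positive parts and of the negative parts
of the numbers $(a-b)^\top\bft_j(x)$. The score of an output uses each $j$ at
most once, so moving from $b$ to $a$ changes it by an amount in $[-s_-,s_+]$.
Maxima and convex combinations preserve this property. The changes in two
pooled scores therefore differ by at most $s_++s_-$.
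\end{proof}

\section{Generalization Analysis}
\label{sec:theory}

Fix $\gamma>0$. The ramp $r_\gamma(t)=\min\{1,\max\{0,1-t/\gamma\}\}$ takes
values in $[0,1]$, is $(1/\gamma)$-Lipschitz, and dominates $\ind{t\le0}$.
Hence the following losses dominate $\cL_f$ and $\cL_e$.

\begin{defn}[Margin-augmented losses]
\[
\cL_f^\gamma(\theta,z)=r_\gamma\big(\theta(x,y)-\tau(x;\theta)\big),\qquad
\cL_e^\gamma(\theta,z)=\frac1m\sum_{j=1}^m
r_\gamma\big(\tau(x;\theta)-\theta^\star_j(x)\big).
\]
\end{defn}

\begin{thm}
\label{thm:main}
Suppose $\|\bft_j(x)\|_2\le1$ for all $j$ and $x$. Let $n\ge1$ and
$0<\delta<1$. With probability at least $1-\delta$, the following holds for all
$\theta$ with $\|\theta\|_2\le B$ and for both $\cL\in\{\cL_f,\cL_e\}$:
\begin{equation}
\label{eq:main}
\E\,\cL(\theta,Z)\le\hE\,\cL^\gamma(\theta,Z)
+\frac{2mB}{\gamma\sqrt n}+\sqrt{\frac{2\ln(2/\delta)}{n}}.
\end{equation}
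\end{thm}

Since $|\cC|\ge1$, this implies \eqref{eq:original} with $c_0=2$. A different
choice of one random vector in the proof recovers the sharper first term
available from vector contraction, with the same constant. This refinement is
not needed for \eqref{eq:original}.

\begin{prop}
\label{prop:sharp}
Theorem~\ref{thm:main} remains true with $2mB$ replaced by
$4B\sqrt{m|\cC|}$.
\end{prop}

An ensemble consists of $P$ sub-models with parameters
$\theta=(\theta_1,\dots,\theta_P)$. Each has at most $m$ clique assignments and
computes its own scores and threshold.

\begin{defn}[Joint losses]
With $M(\theta,z)=\sum_p\big(\theta_p(x,y)-\tau(x;\theta_p)\big)$, let
\[
\cL_{joint}(\theta,z)=\ind{M(\theta,z)\le0},\qquad
\cL_{joint}^\gamma(\theta,z)=r_\gamma\big(M(\theta,z)\big).
\]
\end{defn}

\begin{thm}
\label{thm:ensemble}
Suppose all clique features have norm at most $1$. Let $n\ge1$ and
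$0<\delta<1$. With probability at least $1-\delta$, every $\theta$ with
$\max_p\|\theta_p\|_2\le B/P$ satisfies
\[
\E\,\cL_{joint}(\theta,Z)\le\hE\,\cL_{joint}^\gamma(\theta,Z)
+\frac{2mB\sqrt P}{\gamma\sqrt n}+\sqrt{\frac{2\ln(1/\delta)}{n}}.
\]
\end{thm}

This implies Theorem~2 of \citet{wst12}, which has $c_0P\sqrt{|\cC|}$ in place
of $2\sqrt P$ and the confidence term of \eqref{eq:original}. All three results
are proved in Appendix~\ref{sec:proofs}.

\section{Conclusion}

We derived the accuracy and efficiency guarantees of structured prediction
cascades from a sensitivity bound, a replacement inequality and one
supermartingale. The structure of the cascade enters only through
Lemma~\ref{lem:margin}. The guarantees therefore hold unchanged for any other
fixed threshold rule that is a pooled score.

\appendix

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:ensemble}}
\label{sec:proofs}

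We first prove a bound for a general loss. Let $\Theta$ be a nonempty compact
subset of the Euclidean ball of radius $B$ about the origin, and let
$\phi(\theta,z)\in[0,1]$ be measurable in $z$. Let $J$ be a random index with
finitely many values, independent of $Z$. For Theorem~\ref{thm:main}, it will
be a random clique assignment.

\begin{thm}
\label{thm:general}
Suppose that measurable vectors $w(z,J)$ satisfy $\E\|w(Z,J)\|_2^2\le\rho^2$
and
\begin{equation}
\label{eq:dom}
\phi(a,z)-\phi(b,z)\le\E_J\big|(a-b)^\top w(z,J)\big|
\qquad\text{for all $a,b\in\Theta$ and all $z$.}
\end{equation}
Then with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies
\[
\E\,\phi(\theta,Z)\le\hE\,\phi(\theta,Z)+\frac{2B\rho}{\sqrt n}
+\sqrt{\frac{2\ln(1/\delta)}{n}}.
\]
\end{thm}

Let $\sigma$ be a uniform random sign independent of $(Z,J)$, and write
\[
\Delta(\theta,z)=\E\,\phi(\theta,Z)-\phi(\theta,z),\qquad
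W=w(Z,J),\qquad V=2\sigma W.
\]
By \eqref{eq:dom}, $\phi$ and $\Delta$ are continuous in $\theta$, so the
maxima over $\Theta$ below are attained and measurable.

\begin{lem}[Replacement]
\label{lem:replace}
Under the hypotheses of Theorem~\ref{thm:general}, every continuous
$u:\Theta\to\R$ satisfies
\[
\E\max_\theta\big[u(\theta)+\Delta(\theta,Z)\big]\le
\E\max_\theta\big[u(\theta)+\theta^\top V\big].
\]
\end{lem}
\begin{proof}
Give half of $u$ to each term of $\Delta$, and maximize the halves separately:
\begin{align*}
\E\max_\theta\big[u(\theta)+\Delta(\theta,Z)\big]
&\le\max_a\big[\tfrac12u(a)+\E\,\phi(a,Z)\big]
 +\E\max_b\big[\tfrac12u(b)-\phi(b,Z)\big]\\
&\le\E\max_{a,b}\big[\tfrac12u(a)+\tfrac12u(b)+\phi(a,Z)-\phi(b,Z)\big]\\
&\le\E\max_{a,b}\big[\tfrac12u(a)+\tfrac12u(b)+|(a-b)^\top W|\big]\\
&=\tfrac12\E\max_a\big[u(a)+2a^\top W\big]
 +\tfrac12\E\max_b\big[u(b)-2b^\top W\big].
\end{align*}
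The second line uses $\max\E\le\E\max$. The third uses \eqref{eq:dom} and the
same fact for $\E_J$. For the fourth, exchanging $a$ and $b$ shows that the
absolute value can be dropped, and then the maximum separates. The last
expression equals $\E\max_\theta[u(\theta)+\theta^\top V]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $V_1,\dots,V_n$ be independent copies of $V$, independent of the sample.
Averaging over these copies only, define a function of $Z_1,\dots,Z_k$ by
\[
\Phi_k=\E_V\max_\theta\Big[\sum_{i\le k}\Delta(\theta,Z_i)
+\sum_{i>k}\theta^\top V_i\Big],\qquad k=0,\dots,n.
\]
The quantity to be bounded is
$\Phi_n/n=\max_\theta[\E\,\phi(\theta,Z)-\hE\,\phi(\theta,Z)]$. At the other
end, the $V_i$ are independent and centered, so
\[
\Phi_0\le B\,\E\Big\|\sum_iV_i\Big\|_2\le B\sqrt{n\,\E\|V\|_2^2}
\le2B\rho\sqrt n.
\]
Let $\E_k$ average over $Z_k$ alone. Applying Lemma~\ref{lem:replace} to
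$u(\theta)=\sum_{i<k}\Delta(\theta,Z_i)+\sum_{i>k}\theta^\top V_i$ and
averaging over $V_{k+1},\dots,V_n$ gives $\E_k\Phi_k\le\Phi_{k-1}$.

Since $\phi\in[0,1]$, changing $Z_k$ changes $\Phi_k$ by at most $1$. Thus
$\xi=\Phi_k-\E_k\Phi_k$ lies in $[-1,1]$, and convexity gives
$e^{\lambda\xi}\le\cosh\lambda+\xi\sinh\lambda$. As $\E_k\xi=0$, for
$\lambda>0$ we get
\[
\E_k\,e^{\lambda\Phi_k}\le e^{\lambda\Phi_{k-1}}\cosh\lambda
\le e^{\lambda\Phi_{k-1}+\lambda^2/2}.
\]
By induction, $\E\,e^{\lambda(\Phi_n-\Phi_0)}\le e^{n\lambda^2/2}$. Markov's
inequality yields $\Pr[\Phi_n>\Phi_0+n\lambda]\le e^{-n\lambda^2/2}$, and we
take $\lambda=\sqrt{2\ln(1/\delta)/n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\phi$ be $\cL_f^\gamma$ or $\cL_e^\gamma$. In either case, $\phi$ is an
average of terms $r_\gamma(M)$, where $M$ is a difference of pooled scores.
Lemma~\ref{lem:margin} gives
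\[
\phi(a,z)-\phi(b,z)\le\frac1\gamma\sum_{j=1}^m\big|(a-b)^\top\bft_j(x)\big|.
\]
This is \eqref{eq:dom} with $J$ uniform on $\{1,\dots,m\}$ and
$w(z,J)=(m/\gamma)\,\bft_J(x)$, so we may take $\rho=m/\gamma$. Apply
Theorem~\ref{thm:general} to each of the two losses, on the ball of radius $B$
and with $\delta/2$ in place of $\delta$. A union bound and
$\cL\le\cL^\gamma$ give \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:ensemble}}

Stack the $\theta_p$ into one vector, which has norm at most $B/\sqrt P$. Place
the features of sub-model $p$ in block $p$, with zeros elsewhere. Adding zero
vectors if necessary, we obtain $mP$ vectors $\tilde\bft_j(x)$ of norm at most
$1$. Summing Lemma~\ref{lem:margin} over $p$ gives \eqref{eq:dom} for
$\cL_{joint}^\gamma$, with $J$ uniform on $\{1,\dots,mP\}$ and
$w(z,J)=(mP/\gamma)\,\tilde\bft_J(x)$. Apply Theorem~\ref{thm:general} with
radius $B/\sqrt P$ and $\rho=mP/\gamma$, and use
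$\cL_{joint}\le\cL_{joint}^\gamma$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $t=\sum_c\max_{y'_c}|(a-b)^\top\bft_c(x,y'_c)|$. Moving from $b$ to $a$
changes every score, and hence every pooled score, by an amount in $[-t,t]$.
Both margin-augmented losses therefore change by at most $2t/\gamma$. Let $J$
consist of a uniform clique $c$ and independent uniform signs
$\epsilon_{y'_c}$, and set
\[
w(z,J)=\frac{2|\cC|}{\gamma}\sum_{y'_c\in\cY_c}\epsilon_{y'_c}\,
\bft_c(x,y'_c).
\]
For real numbers $v_i$ and any index $k$, we have
$|v_k|=|\E[\epsilon_k\sum_i\epsilon_iv_i]|\le\E|\sum_i\epsilon_iv_i|$. Using
this within each clique gives $\E_J|(a-b)^\top w(z,J)|\ge2t/\gamma$, so
\eqref{eq:dom} holds. Moreover,
\[
\E\|w(Z,J)\|_2^2\le\frac{4|\cC|^2}{\gamma^2}\cdot\frac1{|\cC|}\sum_c|\cY_c|
=\frac{4m|\cC|}{\gamma^2}.
\]
We conclude as for Theorem~\ref{thm:main}, with
$\rho=2\sqrt{m|\cC|}/\gamma$. \qed

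\end{document}
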